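# On the Limits of Dynamic Logic for Operationally-based Programs: Dichotomies for Operators and Every R.E. Degree for Single Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic logics that take an operational semantics as a parameter aim at one proof system for many programming languages. We ask which semantics admit a complete, finitely checkable proof system when actions and tests are uninterpreted.

We give an exact answer for control operators that are deterministic and can terminate from every control state, with no bound on their computational power. Either such an operator has finitely many control states up to equivalence, and adds nothing to propositional dynamic logic (PDL), or validity is $\Pi^1_1$-hard. The same alternative holds for every operator defined by a set of traces, provided that its complement is added too, or that the base logic has deterministic actions and converse. For an operator defined by a deterministic context-free language, validity over plain PDL is decidable if the language is regular, and is not recursively enumerable (r.e.) otherwise.

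For a single program over fixed actions there is no such dichotomy. Every r.e. Turing degree is the degree of PDL extended with one deterministic one-counter program. Decidability of the extension is a $\Sigma^0_3$-hard property of the automaton.

## 1 Introduction

PDL is decidable and has complete Hilbert-style and cyclic proof systems [5, 8]. Its programs are regular expressions, whereas real languages also use stacks, queues and schedulers. Two recent frameworks therefore make the operational semantics a parameter. Operational PDL [1] uses non-wellfounded proofs, and Zhang's logic DL$\mathfrak p$ [27] uses cyclic proofs. The completeness theorem of [27] assumes, among other things, *expression finiteness*: a bound on the number of distinct programs met along a symbolic execution. Zhang asks whether the assumptions can be relaxed.

Behind this lies an older question. Harel, Pnueli and Stavi [10] looked for the borderline between decidable and undecidable extensions of PDL. It has since been explored by examples and sufficient conditions. Adding $a^nba^n$ gives a $\Pi^1_1$-complete logic [10]. Adding $a^nb^n$ [14], or visibly pushdown programs over a fixed partition of the actions [15], preserves decidability. Harel and Singerman [12] judged a general characterization to be probably very hard.

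The question has two readings. One can add a *single program* over fixed actions. One can also add an *operator* which, like a while loop, accepts arbitrary programs as arguments. A programming language supplies constructs of the second kind.

**In this paper**, we show that the two readings have opposite answers. For the classes of operators listed in the abstract, the borderline is exactly regularity. In particular, if a deterministic operator can terminate from every control state, then its logic has a complete effective proof system exactly when the operator is equivalent to an expression-finite one. For single programs, already one-counter automata produce logics of every r.e. degree, and no effective criterion recognizes the decidable ones.

All results concern validity over all Kripke structures. They do not conflict with completeness theorems, such as that of [27], which fix one structure and are relative to an oracle for it. We do not settle the case of an arbitrary set of traces added as an operator to plain PDL.

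## 2 An Overview

### 2.1 Control States as Registers

Different arguments let several copies of one operator run along a path, each reading its own part of the path. The control state of each copy then acts as a register. Under our hypotheses, a formula can make the answers of each copy visible. It can then test two registers for equality by feeding both all possible continuations.

If there are infinitely many inequivalent control states, their distances from the initial state are unbounded. We compare these distances by a coinductive rule and use them as counters. No pumping property of the operator is needed.

### 2.2 Operators That May Block

A box $[\alpha]\phi$ says nothing about executions that cannot terminate, so a blocking operator may hide its answers. For deterministic context-free languages we use a structure theorem of Jančar and Šíma instead. It yields either an equality test, or an accepted word next to a long interval of rejected words. Either one can check a computation.

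### 2.3 Hiding a Computation

To obtain a logic of a prescribed degree, we need a machine that enumerates a set $S$ while its run reveals nothing else to finite automata. We use a counter machine that stores numbers as multiples of an increasingly divisible number. Even its zero tests are performed without a visible branch.

### 2.4 Main Contributions & Content Structure

- We prove a dichotomy between regularity and $\Pi^1_1$-hardness in three general settings (Theorem 6.1).
- We classify deterministic context-free operators over plain PDL (Theorem 6.5).
- We show that the termination hypothesis cannot be dropped from Theorem 6.1 as stated (Proposition 6.7).
- We realize every r.e. degree by a single one-counter program (Theorem 6.8).

Section 3 recalls known results. Section 4 defines the logics, and Section 5 gives examples. Section 6 contains the theorems, with technical proofs deferred to Appendix A. Sections 7 and 8 discuss related and future work.

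## 3 Prerequisites: PDL & Counter Machines

PDL has programs and formulas
$$\alpha::=a\mid\phi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,\qquad \phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid[\alpha]\phi ,$$
with the usual relational semantics $[\![\alpha]\!]$ on Kripke structures. It is decidable and has the finite model property [8]. DCPDL adds converse actions $a^-$ and requires each atomic action $a$ to be a partial function. It is also decidable [24]. A proof system is *effective* if its theorems are r.e. This includes cyclic systems with r.e. rules and a decidable trace condition.

A *counter machine* starts with all counters at 0. Each transition increments a counter, decrements it, or tests it for being zero or nonzero. In a deterministic machine the only branching is between complementary tests. MSO denotes monadic second-order logic. We use the following facts.

**(F1)** It is $\Sigma^1_1$-complete whether a nondeterministic two-counter machine has a *recurrent* run, that is, one visiting its initial control state infinitely often [2, 10].

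**(F2)** Let $L$ be a non-regular deterministic context-free language. There are words $v,x,w,y,z$ and $L'\in\{L,\overline L\}$ such that, for all $m\ge0$ and $n\ge1$ [13],
$$\big(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\big)\iff m=n .$$

**(F3)** Fix a deterministic one-counter automaton over $\Gamma$, a state $q$ and an MSO sentence. Mark in the tree $\Gamma^*$ the words accepted from $(q,n)$. The set of $n$ for which this tree satisfies the sentence is effectively ultimately periodic. This follows from Rabin's tree theorem and the regularity of winning regions in pushdown games [19].

**(F4)** Consider a marked tree $\Gamma^*$ with a distinguished infinite branch. An MSO sentence about the tree translates effectively into an MSO sentence about an $\omega$-word. This word lists, along the branch, the marks, the directions, and the MSO types (of a computable quantifier rank) of the subtrees leaving the branch [20].

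**(F5)** The MSO theory of the unfolding of a rooted graph reduces effectively to the MSO theory of the graph [4].

## 4 Dynamic Logics with Operators

### 4.1 Syntax and Semantics

**Definition 4.1 (Trace Operators).** A language $L\subseteq\Sigma^*$ over a finite alphabet defines an operator with one argument $\alpha_s$ for each $s\in\Sigma$:
$$[\![L(\bar\alpha)]\!]=\bigcup_{s_1\cdots s_n\in L}[\![\alpha_{s_1};\dots;\alpha_{s_n}]\!].$$
The operator is *regular* if $L$ is.

**Definition 4.2 (Deterministic Operators).** Let $B=\{0,1\}^\ell$. A deterministic operator $O$ with $\ell$ test arguments and $n$ program arguments has an arbitrary set $Q$ of control states, all reachable from an initial state $q_0$, and a map
$$\mathit{next}:Q\times B\to\{\downarrow\}\cup(\{1,\dots,n\}\times Q).$$
The program $O(\bar\phi;\bar\alpha)$ starts in $q_0$. In state $q$ at world $w$, let $b$ be the vector of truth values of $\bar\phi$ at $w$.

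- If $\mathit{next}(q,b)={\downarrow}$, the program terminates at $w$.
- If $\mathit{next}(q,b)=(i,q')$, it moves to state $q'$ and to any $\alpha_i$-successor of $w$.

We call $\downarrow$, respectively $i$, the *answer* to $b$. The relation $[\![O(\bar\phi;\bar\alpha)]\!]$ connects the first and last worlds of terminating executions.

**Definition 4.3 (Liveness & Regularity).** $O$ is *live* if, from every state, some finite sequence of test vectors leads to termination. Two states are *equivalent* if they give the same answers to every sequence of test vectors. $O$ is *regular* if it has finitely many states up to equivalence.

Finiteness of $Q$ is the analogue for operators of expression finiteness. Liveness does not require all executions to terminate. For instance, the while loop is live.

**Definition 4.4 (Logics).** PDL$(O)$, PDL$(L)$, PDL$(L,\overline L)$ and DCPDL$(L)$ close the base logic under the indicated operators. In contrast, PDL$+L$ adds only one program, whose traces over the fixed actions $\Sigma$ are the words of $L$.

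A formula is *universal* if it is built from operator-free formulas by $\wedge$, $\vee$ and boxes $[\pi]$, where $\pi$ may contain operators but all tests in $\pi$ are operator-free.

### 4.2 Register Structures

A *Mealy machine* $\mathcal A$ has states reachable from $q_0$, a finite input alphabet $\Sigma$, a transition function, and outputs $\mathit{out}(q,s)$ in a finite set. We take it to be minimal, so distinct states give different outputs on some input word.

Fix seven *registers* $c_1,c_2,x,y,u,v,z$. The *instructions* are $\mathit{reset}_r$ and $\mathit{app}_{r,s}$, for registers $r$ and $s\in\Sigma$. After a sequence of instructions, the *value* of $r$ is the state of $\mathcal A$ reached on the letters appended to $r$ since its last reset, or since the beginning if there was none. We write $\mathit{App}_r=\bigcup_s\mathit{app}_{r,s}$, and $\mathit{All}$ for the star of the union of all instructions.

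**Definition 4.5 (Faithfulness).** A rooted Kripke structure with propositions $o_\gamma$, one for each output $\gamma$, is *faithful* to $\mathcal A$ if:

1. every instruction is executable at every world reached by $\mathit{All}$ from the root;
2. whenever a path of instructions from the root gives $r$ the value $q$ and continues with $\mathit{app}_{r,s}$, the world reached satisfies $o_\gamma$ exactly for $\gamma=\mathit{out}(q,s)$.

The *instruction tree* is the faithful structure whose worlds are the finite sequences of instructions.

## 5 Case Studies

### 5.1 A Recursive Procedure

The procedure $P=\textit{if }\phi\textit{ then }(\alpha_1;P;\alpha_2)$ is a live deterministic operator. Its control state records the number of pending calls of $\alpha_2$, and whether the recursion has started to return. It is not regular. Theorem 6.1 makes its logic $\Pi^1_1$-complete, in line with [10], although PDL$+\{a^nb^n\}$ is decidable [14].

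### 5.2 Aperiodic Schedulers

For $\xi\in\{1,2\}^\omega$, consider the loop that runs $\alpha_{\xi_k}$ in its $k$-th round, as long as $\phi$ holds. It is live, and it is regular exactly when $\xi$ is ultimately periodic. So *every* aperiodic schedule gives a $\Pi^1_1$-hard logic. One example interleaves two tasks at an irrational ratio. Another is the Thue–Morse schedule, which never repeats a block three times in a row and so offers nothing to pump.

### 5.3 A Threshold Loop

For $t\in[0,1]$, let $O_t$ have tests $\mathit{stop}$ and $\mathit{bit}$ and one program argument $\alpha$. While $\mathit{stop}$ is false, it reads a bit and runs $\alpha$. When $\mathit{stop}$ becomes true, it terminates if the binary fraction $0.w$ read so far exceeds $t$. Otherwise it repeats $\alpha$ forever. This operator is deterministic but not live.

After reading $w$, its state is the number $2^{|w|}(t-0.w)$. All negative states are equivalent, and so are all states $\ge1$. Distinct states in $[0,1)$ are inequivalent. Hence $O_t$ is regular exactly when $t$ is rational, as for the cut-point languages of [18].

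## 6 Analysis of Axiomatizability

### 6.1 A Dichotomy for Operators

**Theorem 6.1 (Dichotomy for Operators).** *Let $\mathcal L$ be one of the following logics:*

- *(a) PDL$(O)$, for a live deterministic operator $O$;*
- *(b) PDL$(L,\overline L)$, for any language $L$;*
- *(c) DCPDL$(L)$, for any language $L$.*

*If the operator is regular, then $\mathcal L$ translates effectively into its base logic and is decidable.*

*Otherwise there is a fixed satisfiable formula $\theta$, with no finite model, such that*
$$\{\phi\text{ operator-free}\mid\theta\to\phi\text{ is valid}\}$$
*is $\Pi^1_1$-hard. In cases (a) and (b), $\theta$ is universal. If the operator is non-regular and computable, validity in $\mathcal L$ is $\Pi^1_1$-complete.*

**Main Idea for Proving the Dichotomy.** The operator is used only to enforce faithfulness. Everything else takes place in the base logic.

**Lemma 6.2 (Registers).** *In each non-regular case of Theorem 6.1, there are an infinite Mealy machine $\mathcal A$ and a formula $\theta$, universal in cases (a) and (b), such that:*

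1. *every model of $\theta$ is faithful to $\mathcal A$;*
2. *the instruction tree extends to a model of $\theta$ without giving its nodes new instruction successors.*

*In case (c), the instructions are converses of atomic actions.*

The proof is in Appendix A.

**Lemma 6.3 (Counters).** *Let $\mathcal A$ be infinite. From a nondeterministic two-counter machine $C$ one can compute an operator-free formula $\phi_C$, with two fresh propositions, such that:*

1. *if $\phi_C$ holds at the root of a faithful structure, then $C$ has a recurrent run;*
2. *if $C$ has a recurrent run, then $\phi_C$ holds at the root of the instruction tree under some interpretation of the fresh propositions.*

*Proof.* We identify a register with its value at the end of the path under consideration. For distinct registers $r,r'$, put
$$\mathit{Eq}(r,r')=\Big[\big(\textstyle\bigcup_s \mathit{app}_{r,s};\mathit{app}_{r',s}\big)^*\Big]\bigwedge_{s,\gamma}\big(\langle \mathit{app}_{r,s}\rangle o_\gamma\leftrightarrow\langle \mathit{app}_{r',s}\rangle o_\gamma\big).$$
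By faithfulness and minimality, this holds exactly when $r=r'$. Define
$$\begin{aligned}
\mathit{Zero}(r)&=\langle \mathit{reset}_z\rangle \mathit{Eq}(r,z), &
\mathit{any}(r)&=\mathit{reset}_r;\mathit{App}_r^*,\\
\mathit{copy}(r,r')&=\mathit{any}(r);\mathit{Eq}(r,r')?, &
\mathit{pred}(r,r')&=\mathit{any}(r);\big(\langle \mathit{App}_r\rangle \mathit{Eq}(r,r')\big)?.
\end{aligned}$$
The formula $\mathit{Zero}(r)$ says $r=q_0$. The three programs change only $r$. They set it, respectively, to an arbitrary state, to $r'$, and to an arbitrary predecessor of $r'$.

Let $d(q)$ be the distance from $q_0$ to $q$ in $\mathcal A$. Since $\mathcal A$ is infinite and finitely branching, $d$ takes every value in $\mathbb N$. For $q\ne q_0$,
$$d(q)=1+\min\{d(q')\mid q'\text{ is a predecessor of }q\}.\tag{1}$$

*Comparison.* Take a fresh proposition $\mathit{le}$. For $r,r'\notin\{x,y\}$, put $\mathit{Le}(r,r')=\langle \mathit{copy}(x,r);\mathit{copy}(y,r')\rangle \mathit{le}$. Let $\lambda$ be
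$$[\mathit{All}]\Big(\mathit{le}\to \mathit{Zero}(x)\vee\big(\neg \mathit{Zero}(y)\wedge[\mathit{pred}(v,y)]\langle \mathit{pred}(u,x)\rangle \mathit{Le}(u,v)\big)\Big).$$

Under $\lambda$, the proposition $\mathit{le}$ implies $d(x)\le d(y)$. We prove this for all paths by induction on $d(y)$. The case $x=q_0$ is trivial. Otherwise $y\ne q_0$, and we choose a predecessor $v$ of $y$ with $d(v)=d(y)-1$. Then $\lambda$ and the induction hypothesis give a predecessor $u$ of $x$ with $d(u)\le d(v)$. Hence $d(x)\le d(y)$.

Conversely, interpret $\mathit{le}$ on the instruction tree as $d(x)\le d(y)$. Then $\lambda$ holds by (1), taking for $u$ a predecessor of least distance.

*Successor.* For distinct $r,r'\in\{c_1,c_2,v\}$, put
$$\mathit{Succ}(r,r')=\neg \mathit{Zero}(r')\wedge[\mathit{pred}(u,r')]\mathit{Le}(r,u)\wedge\langle \mathit{pred}(u,r')\rangle \mathit{Le}(u,r).$$
Under $\lambda$, this implies $d(r')=d(r)+1$, by (1). With the above interpretation of $\mathit{le}$, the converse holds too.

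*Simulation.* Represent counter $i$ by $d(c_i)$. Translate its tests by $\mathit{Zero}(c_i)?$ and $\neg\mathit{Zero}(c_i)?$. Translate increment and decrement by
$$\mathit{any}(v);\mathit{Succ}(c_i,v)?;\mathit{copy}(c_i,v)\qquad\text{and}\qquad \mathit{any}(v);\mathit{Succ}(v,c_i)?;\mathit{copy}(c_i,v).$$
Let $\mathit{Round}$ be a regular expression for the nonempty control paths of $C$ from its initial state to itself, with these translations substituted. With a fresh proposition $g$, put
$$\phi_C=\lambda\wedge g\wedge[\mathit{All}](g\to\langle \mathit{Round}\rangle g).$$
A faithful model of $\phi_C$ supplies infinitely many consecutive correct rounds, which proves (1) of the lemma. For (2), let $g$ hold at the nodes where $C$ has a recurrent run from its initial state with counters $d(c_1),d(c_2)$. ∎

*Proof of Theorem 6.1.* A regular operator is eliminated by Kleene's theorem, applied to an automaton for $L$ or to the finite quotient of $O$.

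Otherwise, Lemmas 6.2 and 6.3 show that $\theta\to\neg\phi_C$ is valid exactly when $C$ has no recurrent run. Hardness follows from (F1).

In a faithful structure, two paths ending at the same world give $x$ the same value, because they have the same continuations. All states of $\mathcal A$ occur as values, so $\theta$ has no finite model.

Finally, a satisfiable formula has a countable model. For a computable operator, the existence of such a model is a $\Sigma^1_1$ statement. ∎

**Corollary 6.4.** *For a live deterministic operator $O$, the following are equivalent:*

1. *$O$ is regular;*
2. *every formula of PDL$(O)$ is equivalent to a formula of PDL;*
3. *PDL$(O)$ has the finite model property;*
4. *PDL$(O)$ has a sound and complete effective proof system.*

*Proof.* The translation into PDL gives (1)⇒(2) and (1)⇒(4). The finite model property of PDL gives (2)⇒(3). If (1) fails, Theorem 6.1 refutes both (3) and (4). ∎

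### 6.2 Deterministic Context-Free Operators

The next theorem needs neither liveness, complement nor converse.

**Theorem 6.5 (Dichotomy for Deterministic Context-Free Operators).** *Let $L$ be deterministic context-free. If $L$ is regular, then PDL$(L)$ is decidable. Otherwise validity is $\Pi^0_1$-hard, and hence not r.e. This holds already for formulas $\langle\pi_0\rangle p\to\langle\pi_1\rangle p$ with test-free programs $\pi_0,\pi_1$.*

Which case applies is decidable from a deterministic pushdown automaton for $L$ [23].

A *transducer* $\tau$ is a nondeterministic finite automaton whose transitions read one letter and write a word over $\Sigma$. Let $\tau^{-1}(L)$ be the set of inputs with some output in $L$.

**Lemma 6.6.** *From a regular language $R$ and transducers $\tau_0,\tau_1$, one can compute test-free programs $\pi_0,\pi_1$ of PDL$(L)$ such that $\langle\pi_0\rangle p\to\langle\pi_1\rangle p$ is valid exactly when*
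$$R\cap\tau_0^{-1}(L)\subseteq\tau_1^{-1}(L).\tag{2}$$

The proof is in Appendix A.

*Proof of Theorem 6.5.* The regular case follows from Kleene's theorem. Let $L$ be non-regular. Given a deterministic two-counter machine $C$, we build an instance of (2) that fails exactly when $C$ halts.

Write a candidate computation as $u=\kappa_0t_1\kappa_1\cdots t_h\kappa_h$. Each $t_l$ is a transition, and each $\kappa_l$ lists the two counters in unary. A regular language $R_C$ checks:

- the initial configuration, the control flow and halting;
- the outcomes of tests;
- that a counter is positive before a decrement and after an increment.

A *pick* chooses a step and a counter, and takes the two sets of positions representing that counter before and after the step. It omits one position from the first set for a decrement, and one from the second for an increment. An automaton can guess a pick. A word $u\in R_C$ is a halting computation exactly when the two sets have equal size in every pick.

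Take the words from (F2), and let $T=\{(m,n)\mid vx^mwy^nz\in L\}$. Call $(m,n)\in T$ a *$k$-edge* if $n\ge k$ and, for some sign $\sigma\in\{1,-1\}$,
$$(m,n+\sigma\delta)\notin T\quad\text{for all }1\le\delta\le k.$$

**Case I: there are $k$-edges for all $k$.** Then a single sign $\sigma$ works for all $k$. Let $R$ consist of the words $\triangleright X^m\#\,u\,Y^t\triangleleft$ with $u\in R_C$, $m\ge0$ and $t\ge1$.

The transducer $\tau_0$ writes $vx^mwy^nz$, where $n=|u|+t$. It produces one $y$ for each letter of $uY^t$.

The transducer $\tau_1$ does the same, with the following changes. It guesses a pick, one of its two sets, of size $i$, and a subset of the other set, of size $j'$. It writes $y^{1+\sigma}$ on the chosen set and on the first $Y$, and $y^{1-\sigma}$ on the chosen subset. Its exponent of $y$ is therefore $n+\sigma(1+i-j')$.

If $u$ is incorrect, some guess has $j'=i+1$. Then $\tau_1$ can reproduce the output of $\tau_0$, so this input does not violate (2). If $u$ is correct, every guess has $1\le1+i-j'\le|u|+1$. Taking $(m,n)$ to be a $(|u|+1)$-edge with sign $\sigma$ then violates (2).

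**Case II: for some $k\ge1$ there is no $k$-edge.** We claim that
$$m>k,\quad n\ge k,\quad (m,n)\notin T\quad\Longrightarrow\quad|m-n|<k.\tag{3}$$
Fix $m>k$, and consider the characteristic sequence of $T$ in the variable $n$. By (F2), there are two possibilities.

- If $L'=L$, the sequence is $1^a0^{m-a}1^c0^\omega$ or $1^a0^{m-a}1^\omega$, with $a<m$ and $c\ge1$. The first form contains a $k$-edge. In the second, the absence of $k$-edges gives $m-a<k$.
- If $L'=\overline L$, the sequence is $0^a1^{m-a}0^c1^\omega$, with $a<m$ and $1\le c\le\infty$. The absence of $k$-edges gives $a<k$ and $c<k$.

This proves (3). Put $\epsilon=1$ if $L'=L$, and $\epsilon=0$ otherwise. Then $(m,m-\epsilon)\notin T$ for all $m\ge1$.

Let $R=\triangleright R_C\triangleleft$, and let $\tau_0$ write a fixed word of $L$. Let $\tau_1$ guess a pick, with sizes $i,j$ in order of occurrence, and write $vx^mwy^nz$ for
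$$m=(k+1)(i+2),\qquad n=(k+1)(j+2)-\epsilon .$$
This word lies outside $L$ if $i=j$. By (3), it lies in $L$ if $i\ne j$. So (2) fails exactly when $C$ halts.

In both cases Lemma 6.6 completes the reduction. ∎

### 6.3 The Role of Liveness

For a live non-regular deterministic operator, Theorem 6.1 shows that satisfiability of universal formulas is $\Sigma^1_1$-hard. This can fail without liveness.

**Proposition 6.7.** *There is a computable, non-regular, deterministic operator for which satisfiability of universal formulas is decidable, and every satisfiable universal formula has a finite model.*

*Proof.* Consider the operators $O_t$ of Section 5.3. Their relations shrink as $t$ grows. So a model of a universal formula $\psi$ remains a model when $t$ is increased. Let $c_\psi$ be the infimum of the $t\in[0,1]$ for which $\psi$ is satisfiable, or 1 if there is none.

Satisfiability is decidable uniformly in rational $t$. Hence $c_\psi$ is a computable real, uniformly in $\psi$, by bisection. By nested intervals, construct a computable $\xi\in(0,1)$ different from every $c_\psi$ and from every rational.

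Then $O_\xi$ is not regular. The formula $\psi$ is satisfiable for $O_\xi$ exactly when $c_\psi<\xi$, which is decidable because the two reals differ. In that case, take a rational $t\in(c_\psi,\xi)$. A finite model of $\psi$ for $O_t$ is also a model for $O_\xi$. ∎

### 6.4 Single Programs

**Theorem 6.8 (Every R.E. Degree).** *From an index of an r.e. set $S$, one can compute a deterministic one-counter automaton for a language $L_S$ such that validity in PDL$+L_S$ is Turing equivalent to $S$.*

**Main Idea for Proving the Theorem.** We allow at most two copies of the program to overlap. Together they can follow the run of one fixed two-counter machine. On any deviation from this run, one of the copies becomes trivial. The logic can therefore ask only MSO questions about the run, and we design the run so that $S$ answers all of them.

Write $n\approx_p n'$ if $n=n'$, or if both are at least $p$ and congruent modulo $p$. The *$p$-view* of a segment of a run lists its transitions, each with the $\approx_p$-classes of the counters before it. Given a morphism $\mu$ from $p$-views to a finite monoid, the *image* of a segment is the value of $\mu$ on its $p$-view.

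**Lemma 6.9 (Hidden Enumeration).** *From an index of $S$, one can compute a deterministic two-counter machine with an infinite run $\xi$, divided into finite stages, such that:*

1. *given $p$ and $\mu$, an algorithm with oracle $S$ finds a stage from which all stages have the same image;*
2. *given $m$, one can compute a regular language $R_m$ that contains a prefix of $\xi$ exactly when $m\in S$.*

The proof is in Appendix A.

*Proof of Theorem 6.8.* Let $\Gamma$ be the set of transitions of this machine. Let $P_i\subseteq\Gamma^*$ consist of the control paths from the initial state that are legal for counter $i$. Both languages are prefix-closed, and $P_1\cap P_2$ is the set of prefixes of $\xi$. With fresh actions $e_1,e_2$, put
$$L_S=e_1e_2(\Gamma^*\setminus P_1)\ \cup\ e_2(\Gamma^*\setminus P_2).$$
This is a deterministic one-counter language, since the first letter tells which counter to track. It suffices to determine the degree of satisfiability.

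*Lower bound.* Consider the formula
$$[L_S]\neg q\ \wedge\ \langle e_1\rangle\big([L_S]\neg q\wedge\langle e_2;R_m\rangle q\big).$$
A witness for its diamonds is a path $e_1e_2u$ with $u\in R_m\cap P_1\cap P_2$. Conversely, such a path, with $q$ true only at its end, is a model. So the formula is satisfiable exactly when $m\in S$.

*Upper bound.* We proceed in three steps.

First, the MSO theory of the $p$-view of $\xi$ is decidable from $S$, uniformly in $p$. Translate a sentence into a Büchi automaton. Let $\mu$ be its transition morphism, recording visits to accepting states. If all stages from the $k$-th on have the same image, we may replace each of them by the $k$-th without changing acceptance. The resulting word is ultimately periodic, so acceptance can be decided.

Second, the MSO theory of the tree $\mathcal T=(\Gamma^*,P_1,P_2)$ is decidable from $S$. In a subtree leaving $\xi$, at least one $P_i$ is empty. The other is empty too, or is accepted by a one-counter automaton started with the current value of its counter. By (F3), for each quantifier rank we can compute $p$ such that the $p$-view of $\xi$ determines, letter by letter, the types of these subtrees. Now apply (F4) and the first step.

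Third, satisfiability reduces to the MSO theory of $\mathcal T$. A satisfiable formula $\phi$ has a tree model with at most $|\phi|+1$ children per node. To obtain one, unravel a model, attaching to each node a fresh copy of a witnessing path for each true diamond subformula.

Let $\Delta$ consist of $\Gamma$, $e_1$, $e_2$ and the actions of $\phi$. In the tree $(\Delta\times\{0,\dots,|\phi|\})^*$, mark a node by $Z_i$ if the longest suffix in $\Gamma^*$ of its action word lies in $P_i$. A path is labelled by a word of $L_S$ exactly when

- its label lies in $e_1e_2\Gamma^*$ and it ends outside $Z_1$, or
- its label lies in $e_2\Gamma^*$ and it ends outside $Z_2$.

Hence satisfiability of $\phi$ is an MSO sentence about this tree, quantifying over a subtree and a valuation.

The marked tree is the unfolding of a graph definable in $\mathcal T$. Its vertices are the words $u\in\Gamma^*$. An edge $(a,j)$ leads from $u$ to $ua$ if $a\in\Gamma$, and to the empty word otherwise. We conclude by (F5). ∎

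**Corollary 6.10.** *There is a deterministic one-counter language $L$ such that PDL$+L$ is undecidable but strictly below the halting problem. The set of deterministic one-counter automata whose language gives a decidable PDL$+L$ is $\Sigma^0_3$-hard.*

*Proof.* Intermediate r.e. degrees exist, and the indices of recursive sets form a $\Sigma^0_3$-complete set [22]. ∎

## 7 Related Work

**Operationally-based Dynamic Logics.** The frameworks of [1] and [27] motivated this work. Corollary 6.4 shows that, for live deterministic operators with uninterpreted arguments, expression finiteness up to equivalence is necessary for effective completeness, whatever rules or decidable trace condition one chooses. Our format for deterministic operators follows the automata of guarded Kleene algebra with tests [21], without the restriction to finitely many states.

**Non-regular PDL.** The closest earlier work is [10], which treats the operator $\bigcup_n\alpha^n;\beta;\gamma^n$ and particular single programs. Further undecidable extensions appear in [3, 7, 9, 12], and decidable ones in [11, 14, 15]. These results concern particular languages or sufficient conditions. Theorems 6.1 and 6.5 classify whole classes of operators. Theorem 6.8 gives a precise form to the difficulty anticipated in [12].

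**Counters from Non-regularity.** Zetzsche, Kuske and Lohrey [26] use Myhill–Nerode classes as counters. They show that Boolean operations and rational transductions generate the arithmetical hierarchy from any non-regular language. Lemma 6.3 shares this starting point, but PDL cannot complement the programs it builds. We use instead a coinductive form of stage comparison [17]. Theorem 6.5 relies on [13] and on the classical technique of guessing an error in a computation.

**Monadic Theories of Sequences.** Deciding MSO from images in finite monoids is the contraction method of Elgot and Rabin [6]. Vyalyi [25] proves universality results for the problem of whether a regular language meets a fixed language. In Lemma 6.9 the sequence must in addition be the complete run of a two-counter machine, with the residues of its counters exposed.

## 8 Conclusion & Future Work

For live deterministic operators and for deterministic context-free operators, PDL has no proper extension with a complete effective proof system. For DCPDL the same holds for all trace operators. Single programs behave differently, since one counter already produces every r.e. degree.

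We do not know whether some non-regular trace operator keeps plain PDL decidable, even among nondeterministic context-free ones. Proposition 6.7 answers this only for universal formulas. It would also be useful to know which non-regular deterministic context-free operators give $\Pi^1_1$-complete logics.

## References

1. M. Acclavio, F. Montesi, M. Peressotti. On propositional dynamic logic and concurrency. arXiv:2403.18508.
2. R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41, 1994.
3. B. Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. *Log. Methods Comput. Sci.* 20(2), 2024.
4. B. Courcelle, I. Walukiewicz. Monadic second-order logic, graph coverings and unfoldings of transition systems. *Ann. Pure Appl. Logic* 92, 1998.
5. S. Docherty, R. Rowe. A non-wellfounded, labelled proof system for propositional dynamic logic. TABLEAUX 2019.
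6. C. Elgot, M. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symb. Logic* 31, 1966.
7. S. Göller, D. Nowotka. On a non-context-free extension of PDL. arXiv:0707.0562.
8. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
9. D. Harel, M. Paterson. Undecidability of PDL with $L=\{a^{2^i}\mid i\ge0\}$. *J. Comput. Syst. Sci.* 29, 1984.
10. D. Harel, A. Pnueli, J. Stavi. Propositional dynamic logic of nonregular programs. *J. Comput. Syst. Sci.* 26, 1983.
11. D. Harel, D. Raz. Deciding properties of nonregular programs. *SIAM J. Comput.* 22, 1993.
12. D. Harel, E. Singerman. More on nonregular PDL: finite models and Fibonacci-like programs. *Inf. Comput.* 128, 1996.
13. P. Jančar, J. Šíma. The simplest non-regular deterministic context-free language. MFCS 2021.
14. T. Koren, A. Pnueli. There exist decidable context-free propositional dynamic logics. Logics of Programs, 1983.
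15. C. Löding, C. Lutz, O. Serre. Propositional dynamic logic with recursive programs. *J. Log. Algebr. Program.* 73, 2007.
16. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
17. Y. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.
18. M. Rabin. Probabilistic automata. *Inf. Control* 6, 1963.
19. O. Serre. Note on winning positions on pushdown games with $\omega$-regular conditions. *Inf. Process. Lett.* 85, 2003.
20. S. Shelah. The monadic theory of order. *Ann. Math.* 102, 1975.
21. S. Smolka, N. Foster, J. Hsu, T. Kappé, D. Kozen, A. Silva. Guarded Kleene algebra with tests. POPL 2020.
22. R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
23. R. Stearns. A regularity test for pushdown machines. *Inf. Control* 11, 1967.
24. M. Vardi. The taming of converse: reasoning about two-way computations. Logics of Programs, 1985.
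25. M. Vyalyi. On expressive power of regular realizability problems. *Probl. Inf. Transm.* 49, 2013.
26. G. Zetzsche, D. Kuske, M. Lohrey. On Boolean closed full trios and rational Kripke frames. *Theory Comput. Syst.* 60, 2017.
27. Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307.

## A Other Propositions and Proofs

**Content of Lemma 6.2:** in each non-regular case, one formula enforces faithfulness to an infinite Mealy machine and is satisfiable over the instruction tree.

*Proof of Lemma 6.2.* In every case, $\theta$ says that at each world reached by $\mathit{All}$, every instruction is executable and exactly one $o_\gamma$ holds. Let $N_r$ be the union of the instructions for registers other than $r$, and put
$$\mathit{Start}_r=\top?\cup(\mathit{All};\mathit{reset}_r),\qquad \mathit{Next}_r=N_r^*;\mathit{App}_r .$$

**Case (b).** Minimize the Mealy machine that outputs 1 if the word read so far, including the current letter, lies in $L$, and 0 otherwise. Minimization merges only residuals of $L$ that differ at most on the empty word. So the result $\mathcal A$ is infinite. With $\beta_{r,s}=N_r^*;\mathit{app}_{r,s}$, add for each $r$
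$$[\mathit{Start}_r]\big([L(\bar\beta_r)]o_1\wedge[\overline L(\bar\beta_r)]o_0\big).$$
This enforces faithfulness. It holds in the instruction tree if the root and the nodes entered by a reset are labelled according to whether $L$ contains the empty word.

**Case (a).** Let $\mathcal A$ be the minimal Mealy machine with input alphabet $B$ that outputs the answers of $O$, and outputs $\downarrow$ forever after termination. It is infinite. Take propositions $\bar t=(t_1,\dots,t_\ell)$ and $\mathit{err}$, and a new action $\mathit{esc}$. Define
$$\beta_{r,i}=\big((\neg \mathit{err}\wedge o_i)?;\mathit{Next}_r\big)\cup\big((\mathit{err}\vee\neg o_i)?;\mathit{esc}\big).$$
Add the following conjuncts, for all $r$ and $b\in B$:
$$\begin{aligned}
&[\mathit{All}]\big(\neg \mathit{err}\wedge[\mathit{app}_{r,b}](\bar t=b)\big),\\
&[\mathit{All};\mathit{esc}^*]\big([\mathit{esc}]\mathit{err}\wedge\langle \mathit{esc}\rangle(\bar t=b)\big),\\
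&[\mathit{All};\mathit{App}_r]\big(o_\downarrow\to[\mathit{Next}_r]o_\downarrow\big),\\
&[\mathit{Start}_r;\mathit{Next}_r;O(\bar t;\bar\beta_r)]\big(\neg \mathit{err}\wedge o_\downarrow\big).
\end{aligned}$$

Suppose that a path has a wrong output for $r$, and consider the first one. If $O$ has already terminated on the letters appended since the last reset, the third conjunct is violated.

Otherwise $O$ can follow the path to this world. If its answer there is $\downarrow$, it terminates at a world without $o_\downarrow$. If its answer is $i$, then $o_i$ is false, so it can take $\mathit{esc}$. From then on every sequence of test vectors is available. By liveness, it can terminate at a world satisfying $\mathit{err}$. Both outcomes violate the fourth conjunct. So every model is faithful.

For the converse, add to the instruction tree one $\mathit{err}$-world with $\bar t=b$ for each $b\in B$. Add $\mathit{esc}$-edges from every world to these worlds. Interpret $\bar t$ and $\mathit{err}$ on the tree as the first conjunct requires. The executions in the fourth conjunct then never leave the tree, and terminate only where $o_\downarrow$ holds.

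**Case (c).** Construct $\mathcal A$ as in case (b), but for the reversal of $L$, which is also non-regular. Each instruction $\iota$ is the converse of a deterministic action $\hat\iota$. Let $\mathit{root}$ say that no $\hat\iota$ is executable.

Require $\mathit{root}$ at the root. Require also that at most one $\hat\iota$ is executable at each world reached by $\mathit{All}$. From the end of any instruction path, the actions $\hat\iota$ can then only retrace that path. With $\beta_{r,s}=\hat N_r^*;\widehat{\mathit{app}}_{r,s}$, add
$$[\mathit{All};\mathit{App}_r]\Big(o_1\leftrightarrow\langle L(\bar\beta_r);\hat N_r^*\rangle\big(\mathit{root}\vee\langle\widehat{\mathit{reset}}_r\rangle\top\big)\Big).$$
The diamond reads, in reverse order, exactly the letters appended to $r$ since its last reset. So this enforces faithfulness. It holds in the instruction tree, where $\hat\iota$ leads from a node entered by $\iota$ to its parent. ∎

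**Content of Lemma 6.6:** the inclusion (2) reduces to validity of $\langle\pi_0\rangle p\to\langle\pi_1\rangle p$.

*Proof of Lemma 6.6.* Repeat each input letter a fixed number of times, in $R$ and in both transducers. We may then assume that each transition writes at most one letter. Number the states within $\{0,\dots,r\}$, take a fresh action $b$, and put
$$h(g_1\cdots g_n)=b^rg_1b^r\cdots g_nb^r.$$
Code a transition from $q$ to $q'$ reading $g$ by $b^{r-q}gb^{q'}$. For a transducer $\tau$, let $E$ be the union of the codes of the transitions that write nothing. Let $E_s$ be the union of the codes of those that write $s$. Put
$$\rho_\tau=\Big(\bigcup_{q\text{ initial}}b^q\Big);\ L\big((E^*;E_s)_{s\in\Sigma}\big);\ E^*;\ \Big(\bigcup_{q\text{ final}}b^{r-q}\Big).$$
A concatenation of these codes has the form $h(u)$ exactly when consecutive states match. Hence $h(u)$ is a trace of $\rho_\tau$ exactly when $u\in\tau^{-1}(L)$.

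Let $\pi_0=\rho_{\tau_0}$. Let $\pi_1$ be the union of $\rho_{\tau_1}$ and a regular expression for the complement of $h(R)$. Then (2) says that every trace of $\pi_0$ is a trace of $\pi_1$. This inclusion implies validity of $\langle\pi_0\rangle p\to\langle\pi_1\rangle p$. If it fails, a single path with $p$ true only at its end is a countermodel. ∎

**Quiet segments.** To prove Lemma 6.9, we consider families of run segments, each segment coming with a *scale* $K\ge1$.

A family is *quiet on* a set $X$ of counters if its segments use only counters in $X$ and the following holds. From $p$ and $\mu$ one can compute $N$ such that, whenever $N\mid K$, the image of a segment depends only on the $\approx_p$-classes of the counters outside $X$.

**Lemma A.1 (Loops).** *Consider segments consisting of $n$ rounds. Each round executes the same fixed sequence of transitions on a set $Y$ of counters, interleaved in a fixed way with segments from families quiet on a set $X$ disjoint from $Y$. Some of the initial and final values of the counters in $Y$ are prescribed constants.*

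*From $p$ and $\mu$ one can compute $N$ with the following property. Suppose that $N\mid K$, that $n\ge N$, and that the other initial and final values in $Y$ are at least $N$. Then the image depends only on the residues modulo $N$ of $n$ and of the initial values in $Y$, and on the classes of the counters outside $X\cup Y$.*

*Proof.* Fix the classes outside $X\cup Y$. By quietness, for sufficiently divisible $K$, the image of a round depends only on the classes of the counters in $Y$ during that round.

Each counter in $Y$ changes by a constant per round. Let $J$ be $p$ plus the length of the fixed sequence, and take $N$ larger than $J$ and the prescribed constants. A counter in $Y$ can fall below $p$ in only three situations:

- it has the same prescribed value after every round;
- it starts at a prescribed value, and the round is among the first $J$;
- it ends at a prescribed value, and the round is among the last $J$.

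In each situation its exact values in those rounds are fixed. Everywhere else only residues modulo $p$ matter, and these repeat every $p$ rounds.

So the image is $s\,e^{\lfloor(n-2J)/p\rfloor}s'$, where $s,e,s'$ depend only on the residues modulo $p$ of $n$ and of the initial values. If the monoid has $H$ elements, it now suffices to take $N>2J+pH$ divisible also by $p\cdot H!$. ∎

**Content of Lemma 6.9:** some two-counter machine enumerates $S$ in stages whose images stabilize, at a point computable from $S$.

*Proof of Lemma 6.9.* Replacing $S$ by $\{m+1\mid m\in S\}$, we may assume $0\notin S$.

*Part I: the hidden computation.* Take a non-halting register machine with increment, truncated decrement, zero test and addition. It enumerates $S$ without repetition. For each enumerated $m$, it computes $m!$ and adds it to a register $g$ in one step. After $t$ steps,
$$g(t)=\sum_{m\in S_t}m!,$$
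where the finite sets $S_t$ are computable and increase to $S$.

Represent the control state by registers with values 0 and 1. One step is then a map $F:\mathbb N^d\to\mathbb N^d$. Its coordinates are integer polynomials in the register values $n_j$ and the bits $[n_j=0]$.

*Part II: quiet arithmetic.* We build a counter machine with many counters, one of which holds the scale $K$. It is assembled from macros. At the beginning and end of a macro, every counter that the macro uses is a multiple of $K$. Moreover, the position in the program determines which of these counters are zero. Loop counters are not used by the macros inside their loop.

Under this discipline, a single test is quiet. A quiet family stays quiet when $X$ is enlarged by counters obeying the discipline. Hence a fixed sequence of quiet macros is quiet. By Lemma A.1, a loop of the kind described there is quiet if its number of rounds is a positive multiple of $K$.

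Consequently, the following operations on positive multiples of $K$ have quiet implementations.

1. *Copying, clearing, and integer linear combinations with a positive result.* Use the usual transfer loops, to which Lemma A.1 applies with $X=\emptyset$. Add the positive terms first.

2. *The product $r_1r_2$.* Start an accumulator at $K$, add $r_2$ to it in each of $r_1$ rounds, and subtract $K$.

3. *The quotient $\lfloor r_1/r_2\rfloor$, if both it and the remainder are positive multiples of $K$.* Work on a copy of $r_1$. Each full round copies $r_2$ to a scratch counter, decrements the scratch counter and the dividend together, and increments the result. The dividend stays positive throughout the full rounds. A last, incomplete round exhausts the dividend and leaves a positive multiple of $K$ in the scratch counter, which is then cleared.

Represent a hidden number $n$ by $\hat n=K(n+1)$. By (1), we can quietly form affine combinations of hidden numbers with integer coefficients and a nonnegative value.

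For multiplication, divide $2\hat n\hat n'+K$ by $2K$. The quotient is $K(n+1)(n'+1)$ and the remainder is $K$, so (3) applies. Then use
$$\widehat{nn'}=K(n+1)(n'+1)-\hat n-\hat n'+2K.$$

For the zero test, put $D=2+2Kn$. Compute $KD=2K+2K\hat n-2K^2$, and divide $K(1+2K+KD)$ by $KD$.

- If $n=0$, the quotient is $2K$ and the remainder is $K$.
- If $n\ge1$, the quotient is $K$ and the remainder is $K(1+2K)$.

So (3) applies in both cases, and the quotient represents the bit $[n=0]$. Altogether, $F$ has a quiet implementation.

*Part III: the stages.* The first scale is $K_1=2$. A stage with scale $K$ performs four steps.

1. Load the initial register values and apply $F$ exactly $K$ times.
2. Compute $2K(g(K)+K)+K$ and divide it by $2K$, obtaining $g(K)+K$.
3. Count this quotient down to zero, using a special *marked* transition.
4. Replace $K$ by $2K(2^K-1)$, by doubling $2K$ exactly $K$ times and subtracting $2K$. Clear the other counters, and execute a special transition that ends the stage.

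Everything here is quiet except for the division in step 2 and the loop in step 3. These two loops have $g(K)+K\ge K$ rounds. By Lemma A.1, we can compute $N$ from $p$ and $\mu$ such that, when $N\mid K$, the image of the stage depends only on $g(K)\bmod N$.

The scales satisfy $K_k\mid K_{k+1}$. Every $N$ divides $K_k$ for large $k$, by induction on $N$. Indeed, write $N=2^ab$ with $b$ odd. We have $2^a\mid K_k$ for $k\ge a$. If $b>1$, the order of 2 modulo $b$ is less than $N$, so it eventually divides $K_k$. Then $b$ divides $2^{K_k}-1$, and hence $K_{k+1}$.

Since $N\mid m!$ for $m\ge N$, the residue $g(t)\bmod N$ depends only on $S_t\cap[1,N)$. With oracle $S$, search for $k$ such that
$$N\mid K_k\qquad\text{and}\qquad S_{K_k}\cap[1,N)=S\cap[1,N).$$
All stages from the $k$-th on have the same image. This is property (1).

For property (2), find $k$ with $(m+1)!\mid K_k$. In any stage from the $k$-th on, with scale $K$, write the number of marked transitions in factorial base. Its digit at $m!$ is 1 exactly when $m\in S_K$. Let $R_m$ say that some complete stage from the $k$-th on has this property. An automaton checks this by counting modulo $(m+1)!$.

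*Part IV: two counters.* Apply Minsky's encoding [16], which stores counters $n_1,\dots,n_l$ as $G=\prod_i p_i^{n_i}$ for distinct primes $p_i$. Each transition is simulated by boundedly many transitions and transfer loops. These loops multiply or divide by $p_i$, or move a value between the two counters.

Given $p$ and $\mu$, apply Lemma A.1 to these loops, separately for each remainder of $G$ modulo $p_i$. This gives a computable $N'$ such that the image of a simulating segment depends only on the simulated transition and on the $\approx_{N'}$-class of $G$.

The relation $\approx_{N'}$ is a congruence of finite index for multiplication. So the class of $G$ depends only on the $\approx_{p'}$-classes of the $n_i$, for a computable $p'$. Thus $\mu$ induces a morphism on the $p'$-views of the original machine, and property (1) transfers.

Each simulated transition can be recognized by a distinguished transition of its segment, so property (2) transfers as well. ∎
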